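\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\sap}{\sigma_{\mathrm{ap}}}
\newcommand{\hull}{\mathrm{co}_{\mathrm{BK}}}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\DW}{DW}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[The scaled relative graph under similarity]{The Scaled Relative Graph of a Linear Operator under Similarity}
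\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pates showed that the closed scaled relative graphs (SRGs) of all the operators similar to a bounded operator intersect in the hyperbolic convex hull of its approximate point spectrum. We prove that a single similarity already brings the SRG arbitrarily close to this hull, for every closed densely defined operator. For bounded operators the similarity is explicit. We also prove that the limits of SRGs along a similarity orbit are precisely the closed hyperbolically convex sets containing the approximate point spectrum if and only if the operator is not algebraic. Finally, we determine the worst-case condition number needed to place the SRG inside the hull of the approximate point $\delta$-pseudospectrum. It is $\Theta(\delta^{-1})$ for contractive matrices, $\exp\Theta(\delta^{-2})$ for contractions, and $\exp\Theta(\delta^{-2}\log\delta^{-1})$ in general.
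\end{abstract}

\maketitle

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} records the gains and angles of the input-output pairs of an operator as a planar set. It is used to prove convergence of algorithms and stability of feedback systems \cite{CFS}. Since it depends on the inner product, one would like to know how far it can be reshaped by passing to an equivalent inner product, that is, by a similarity transform.

The main theorem of Pates \cite[Theorem 1]{Pat} gives a first answer for a bounded linear operator $T$. The closed SRG is hyperbolically convex and contains the approximate point spectrum $\sap(T)$. Moreover, in analogy with Hildebrandt's theorem on the numerical range \cite{Hil}, each point outside the hyperbolic convex hull of $\sap(T)$ can be excluded by some similarity. The similarity depends on the point, and only for matrices is one obtained that brings the whole SRG near the hull \cite[Example 1]{Pat}. The separate similarities cannot simply be averaged, since adding two inner products bounds the new SRG by the hull of the old ones and not by their intersection. Nauta and Pates \cite{NP} have since extended the convexity statement, and the description of the SRG by gains, to closed operators. The SRG is also known to be a projection of the Davis--Wielandt shell \cite{Dav,ZYRQ}, in which form it is called the conformal range \cite{Lak}.

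In this paper we strengthen the theorem of Pates in three ways. First, we replace the intersection by a single similarity, for all closed densely defined operators, including those with empty resolvent set. Second, we show that unless $T$ is algebraic, convexity and spectral inclusion are the only constraints: every closed set with these two properties is a limit of SRGs of operators similar to $T$. Third, we find the order of the condition number required for a given accuracy. For contractions it is linear in the reciprocal of the accuracy under the condition $\sigma(T)\cap\R\subseteq\sap(T)$ singled out in \cite{Pat}, and exponential in its square without that condition.

The closest earlier results concern the numerical range. Williams \cite{Wil} showed that one similarity brings it close to the convex hull of the spectrum, and Ando \cite{And} obtained this hull by iterating the Aluthge transform. Constructions based on the functional calculus \cite{Rot,Pau} similarly give control in terms of the full spectrum. For the SRG this is not enough, because the hull of $\sap(T)$ can omit open sets on which $T$ has no resolvent. Our substitute for the resolvent is a differential inequality on the Riemann sphere. For bounded operators on separable spaces, the qualitative parts of our results are related to the description of norm closures of similarity orbits in \cite{AFHV}. From that theory we use only a theorem of Herrero on nilpotent operators.

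Section~\ref{sec:2} fixes notation and states the results we quote. Section~\ref{sec:31} contains the main theorem, Section~\ref{sec:32} the bounds on the condition number, and Section~\ref{sec:33} the single similarity theorem for real Hilbert spaces.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Basic notation}

We write $\cl$ for closure and $\co$ for convex hull. The extended plane $\Ch=\C\cup\{\infty\}$ is identified with the unit sphere in $\R^3$ through
\[
\Pi(z)=\frac{(2\real z,\;2\imag z,\;\abs{z}^2-1)}{1+\abs{z}^2}.
\]
The \emph{chordal metric} $\chi(z,w)=\frac12\abs{\Pi(z)-\Pi(w)}$ is the sine of half the angle between $\Pi(z)$ and $\Pi(w)$. It satisfies $\chi(z,w)\le\abs{z-w}$ and $\chi(z,\infty)=(1+\abs z^2)^{-1/2}$. Limits of compact sets are taken in the Hausdorff metric.

\subsection{Operators on Hilbert spaces}

Except in Section~\ref{sec:33}, $\hilb$ is a non-zero complex Hilbert space, with inner product linear in the first argument. An \emph{operator} is a closed, densely defined linear operator in $\hilb$. It is \emph{algebraic} if it is bounded and is annihilated by a non-zero polynomial, and \emph{invertible} if it is bounded and has a bounded inverse. The spectrum is denoted by $\sigma(T)$.

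We identify an operator with its graph, and more generally consider non-zero closed subspaces $G\subseteq\hilb\oplus\hilb$. Put
\[
m_G(z)=\inf_{0\ne(x,y)\in G}\frac{\norm{y-zx}}{\sqrt{1+\abs z^2}\,\norm{(x,y)}},\qquad
m_G(\infty)=\inf_{0\ne(x,y)\in G}\frac{\norm{x}}{\norm{(x,y)}},
\]
so that $0\le m_G\le1$. The (chordal) \emph{approximate point $\delta$-pseudospectrum} and the \emph{approximate point spectrum} are
\[
\sigma_\delta(G)=\{z\in\Ch:m_G(z)\le\delta\},\qquad\sap(G)=\sigma_0(G).
\]
For an operator $T$, the set $\sap(T)$ is the usual approximate point spectrum, with $\infty$ added exactly when $T$ is unbounded. It contains $\partial\sigma(T)$ when $T$ is bounded, so it is never empty. It is invariant under similarity. For contractions and $\abs z\le2$, the number $m_T(z)$ is within a factor $\sqrt{10}$ of the minimum gain $\inf_{\norm x=1}\norm{(T-z)x}$.

\subsection{The scaled relative graph}

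The set $\SRG(T)$ consists of the points
\[
\frac{\norm{Tx}}{\norm x}\exp\Big(\pm i\arccos\frac{\real\inner{Tx}{x}}{\norm{Tx}\norm x}\Big),
\]
where $x\neq0$ is in the domain of $T$, and the point is $0$ if $Tx=0$. Its closure is taken in $\Ch$. For $\alpha\in\R$, the distance from this point to $\alpha$ is $\norm{(T-\alpha)x}/\norm x$.

The \emph{Beltrami--Klein mapping} is $f=P\circ\Pi$, where $P(v)=v_3-iv_1$. It satisfies $f(\bar z)=f(z)$, and maps the closed upper half of $\Ch$ homeomorphically onto the closed unit disk. So compact sets that are symmetric about $\R$ converge if and only if their images under $f$ do. We write
\[
\hull(s)=f^{-1}(\co f(s)),
\]
and call $s$ \emph{hyperbolically convex} if $s=\hull(s)$. Disks centred on $\R$ and their complements in $\Ch$ are examples. For non-empty compact $s\subseteq\C$ one has \cite[(3.5)]{Pat}
\begin{equation}\label{eq:ann}
\hull(s)=\bigcap_{\alpha\in\R}\Big\{z:\min_{w\in s}\abs{w-\alpha}\le\abs{z-\alpha}\le\max_{w\in s}\abs{w-\alpha}\Big\}.
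\end{equation}
The set $f(\SRG(T))$ is convex for every operator \cite[Theorem 1]{NP}. For bounded $T$, \cite[Theorem 1]{Pat} shows that
\begin{equation}\label{eq:pates}
\bigcap_{S\text{ invertible}}\cl\SRG(STS^{-1})=\hull(\sap(T)),
\end{equation}
and that this set contains $\sigma(T)$ if and only if
\begin{equation}\label{eq:real}
\sigma(T)\cap\R\subseteq\sap(T).
\end{equation}

\subsection{The Davis--Wielandt shell}

Following Davis \cite{Dav}, the \emph{shell} $\DW(G)$ is the set of points
\[
b(x,y)=\frac{(2\real\inner yx,\;2\imag\inner yx,\;\norm y^2-\norm x^2)}{\norm x^2+\norm y^2},\qquad0\ne(x,y)\in G.
\]
It lies in the closed unit ball. The function $b$ is homogeneous of degree zero and Lipschitz on the unit sphere of $\hilb\oplus\hilb$. Its value on a direct sum of two pairs is a convex combination of its values on the non-zero summands. Expanding the definitions gives
\begin{equation}\label{eq:shell}
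f(\SRG(T))=P(\DW(T)),\qquad m_G(z)^2=\inf_{v\in\DW(G)}\tfrac12\big(1-v\cdot\Pi(z)\big).
\end{equation}
In particular $\Pi(\sap(T))\subseteq\cl\DW(T)$, and so by convexity
\begin{equation}\label{eq:lower}
\hull(\sap(T))\subseteq\cl\SRG(STS^{-1})\quad\text{for every invertible }S.
\end{equation}

Every equivalent Hilbert space norm on $\hilb$ has the form $\nu(x)=\norm{Sx}$ with $S$ invertible. We write $b_\nu$ and $\DW_\nu$ for the objects computed with $\nu$, so that $\DW_\nu(T)=\DW(STS^{-1})$. The \emph{condition number} $\norm S\norm{S^{-1}}$ is the ratio of the supremum to the infimum of $\nu$ on the unit sphere.

A unitary $2\times2$ matrix $U$ acts on $\hilb\oplus\hilb$ as a block matrix with scalar entries. There is a rotation $Q$ of $\R^3$, depending only on $U$, such that $b_\nu\circ U=Q\circ b_\nu$ for every $\nu$, and every rotation arises in this way. With $\varphi=\Pi^{-1}Q\Pi$, we get
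\[
\DW_\nu(UG)=Q\DW_\nu(G),\qquad m_{UG}\circ\varphi=m_G.
\]
Explicitly, $\varphi(z)=(U_{21}+U_{22}z)/(U_{11}+U_{12}z)$. So if $(x',y')=U(x,y)$ and both $z$ and $\varphi(z)$ are finite, then
\begin{equation}\label{eq:range}
y'-\varphi(z)x'=\frac{\det U}{U_{11}+U_{12}z}\,(y-zx).
\end{equation}
We refer to this operation as \emph{rotation}, and note two consequences. First,
\begin{equation}\label{eq:lip}
\abs{m_G(z)-m_G(w)}\le\chi(z,w).
\end{equation}
Indeed, after rotating $w$ to $0$, the triangle inequality gives $m_G(z)\le m_G(0)+\chi(z,0)$. Hence the sets $\sigma_\delta(T)$ are compact and converge to $\sap(T)$ as $\delta\to0$. Second, suppose that $m_T(\alpha)>0$ and rotate $\alpha$ to $\infty$. Then $\norm x\ge m_T(\alpha)\norm{(x,y)}$ on the rotated graph. It is therefore the graph of a linear map $A:\M\to\hilb$ on a closed subspace $\M\subseteq\hilb$, with $\norm A\le1/m_T(\alpha)$.

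\subsection{Two theorems from operator theory}

\emph{Herrero's theorem} \cite{Her} (see also \cite{Had}) states that a bounded normal operator on $\ell^2$ whose spectrum is connected and contains $0$ is a norm limit of nilpotent operators.

We use \emph{Paulsen's theorem} \cite[Theorem 9.1]{Pau} in the following form. Let $T$ be bounded and let $K\supseteq\sigma(T)$ be a compact subset of $\C$. Suppose that $\norm{\Phi(T)}\le C\max_K\norm\Phi$ for all square matrices $\Phi$ of rational functions with poles off $K$. Then there is an invertible $S$ with $\norm S\norm{S^{-1}}\le C$ such that $STS^{-1}$ satisfies the same inequalities with $C=1$.

\section{Results}

\subsection{The SRGs in a similarity orbit}\label{sec:31}

Call a closed set $K\subseteq\Ch$ \emph{attainable} for $T$ if there are invertible operators $S_k$ with $\cl\SRG(S_kTS_k^{-1})\to K$. The following is our main result.

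\begin{theorem}\label{thm:1}
Let $T$ be a closed densely defined operator in a complex Hilbert space.
\begin{enumerate}[i)]
\item For every $\delta>0$ there is an invertible $S$ such that
\begin{equation}\label{eq:main}
\hull(\sap(T))\subseteq\cl\SRG(STS^{-1})\subseteq\hull(\sigma_\delta(T)).
\end{equation}
In particular, $\hull(\sap(T))$ is attainable.
\item If $T$ is bounded, then for each integer $N\ge0$, \eqref{eq:main} holds with
\[
S=S_N=\bigg(\sum_{k=0}^N\binom Nk(T^*)^kT^k\bigg)^{1/2}\quad\text{and}\quad\delta=\frac5{\sqrt{N+1}}.
\]
The sets $\SRG(S_NTS_N^{-1})$ decrease as $N$ increases.
\end{enumerate}
Moreover, the next two statements are equivalent:
\begin{enumerate}[i)]\addtocounter{enumi}{2}
\item $T$ is not algebraic;
\item the attainable sets are exactly the closed hyperbolically convex subsets of $\Ch$ that contain $\sap(T)$.
\end{enumerate}
\end{theorem}

Statement \textit{i)} implies \eqref{eq:pates}, now also for unbounded operators. The rate in \textit{ii)} is optimal up to the constant, as shown in Remark~\ref{rem:rate}. We give three examples and three lemmas before the proof.

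\begin{example}[Weighted shifts]
Let $T$ be a unilateral shift with positive weights tending to $1$. Then $\sigma(T)$ is the closed unit disk, while $\sap(T)$ is the unit circle, which is hyperbolically convex. The operators $S_N$ are diagonal, and the closed SRGs of $S_NTS_N^{-1}$ shrink to the circle. Thus they eventually avoid every compact subset of the interior of the spectrum.
\end{example}

\begin{example}[Integration]
The Volterra operator on $L^2(0,1)$ has spectrum $\{0\}$ and is not algebraic. Every closed hyperbolically convex set containing $0$ is therefore attainable, from the single point $\{0\}$ to the whole of $\Ch$.
\end{example}

\begin{example}[Differentiation]
Let $T=d/dt$ in $L^2(0,1)$, with boundary conditions $x(0)=x(1)=0$. Each $T-z$ is bounded below but not onto, so the resolvent set is empty and $\sap(T)=\{\infty\}$. The attainable sets are the closed hyperbolically convex sets containing $\infty$.
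\end{example}

The first lemma is the central estimate. The map $T\mapsto S_1TS_1^{-1}$ comes from a generalised spherical Aluthge transform of the pair $(I,T)$, see \cite{BCLY}. The density $F$ and the moment identity \eqref{eq:moment} below are borrowed from proofs of the quantum de Finetti theorem \cite{CKMR,LNR}.

\begin{lemma}\label{lem:1}
Let $T$ be bounded, let $\nu_N(x)=\norm{S_Nx}$, and let $\delta=5/\sqrt{N+1}$. Then
\[
\DW_{\nu_N}(T)\subseteq\co\Pi(\sigma_\delta(T)),\qquad\norm x\le\nu_N(x)\le(1+\norm T^2)^{N/2}\norm x.
\]
\end{lemma}

\begin{proof}
The norm bounds follow from $\nu_N(x)^2=\sum_k\binom Nk\norm{T^kx}^2$. Put $n=N+1$. We may assume that $n>25$, since otherwise $\sigma_\delta(T)=\Ch$. Fix $x\ne0$, put $v=b_{\nu_N}(x,Tx)$, and define
\[
q=1+\abs w^2,\qquad h=(I+\bar wT)^nx,\qquad F(w)=q^{-n}\norm h^2.
\]
The substitution $w\mapsto1/w$ shows that $F$ is smooth on all of $\Ch$. Integrals below are over $\Ch$ with respect to normalised spherical area.

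\emph{Step 1: the barycentre of $F$.} For $0\le j,k\le l$, the integral of $\bar w^jw^kq^{-l}$ is $k!(l-k)!/(l+1)!$ if $j=k$, and is zero otherwise. Expanding $\norm h^2$ therefore gives
\begin{align*}
(n+1)\int F&=\sum_{k=0}^n\binom nk\norm{T^kx}^2=\nu_N(x)^2+\nu_N(Tx)^2,\\
(n+1)\int\Pi_3F&=\sum_{k=0}^n\binom nk\frac{2k-n}{n+2}\norm{T^kx}^2=\frac n{n+2}\big(\nu_N(Tx)^2-\nu_N(x)^2\big),\\
(n+1)\int(\Pi_1+i\Pi_2)F&=\frac{2n}{n+2}\sum_{k=0}^N\binom Nk\inner{T^{k+1}x}{T^kx}.
\end{align*}
After scaling $x$, we thus have
\begin{equation}\label{eq:moment}
\int F=1,\qquad\int\Pi F=\frac n{n+2}\,v.
\end{equation}

\emph{Step 2: a differential inequality.} The Laplacian of the unit sphere is $\Delta=q^2\partial_w\partial_{\bar w}$. Let $u=(I+\bar wT)^{n-1}x$. Since $\partial_wh=0$ and $\partial_{\bar w}h=nTu$,
\[
\Delta F=q^{2-n}\Big\lVert\partial_{\bar w}h-\frac{nw}qh\Big\rVert^2-nF=n^2q^{-n}\norm{(T-w)u}^2-nF.
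\]
By the definition of $m_T$ and the Cauchy--Schwarz inequality,
\[
\norm{(T-w)u}^2\ge m_T(w)^2q\,(\norm u^2+\norm{Tu}^2)\ge m_T(w)^2\norm{u+\bar wTu}^2.
\]
As $u+\bar wTu=h$, we obtain, by continuity also at $\infty$,
\begin{equation}\label{eq:pde}
\Delta F\ge n(nm_T^2-1)F.
\end{equation}

\emph{Step 3: separation.} Suppose that $v\notin\co\Pi(\sigma_\delta(T))$. Then there is a unit vector $e\in\R^3$ such that $e\cdot\Pi<e\cdot v$ on $\sigma_\delta(T)$. Write
\[
t=e\cdot\Pi=\cos\theta,\qquad t_0=e\cdot v=\cos\theta_0,\qquad\theta,\theta_0\in[0,\pi].
\]
Then $m_T>\delta$ on the cap $\{\theta\le\theta_0\}$. Put $a=\sqrt{2/n}$, $\gamma=2\arcsin a$ and $\theta_1=\theta_0+\gamma$. By \eqref{eq:lip}, $m_T>(5-\sqrt2)/\sqrt n$ on $\{\theta\le\theta_1\}$, and so by \eqref{eq:pde}
\begin{equation}\label{eq:cap}
\Delta F\ge11nF\quad\text{on }\{\theta\le\theta_1\}.
\end{equation}
Since $\int\Delta F=0$, this forces $\theta_1<\pi$.

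Let $t_1=\cos\theta_1$ and $d=t_0-t_1=2a\sin(\theta_0+\gamma/2)$. Because $\gamma/2\le\theta_0+\gamma/2\le\pi-\gamma/2$, we have $d\ge2a^2=4/n$. Also
\[
\sin\theta_1\le\sin\theta_0+\sin\theta_1\le2\sin(\theta_0+\gamma/2)=d/a.
\]
Put $s=\max(t-t_1,0)$ and $E=\int sF$. By \eqref{eq:moment},
\[
E\ge\int(t-t_1)F=d-\frac{2t_0}{n+2}\ge\frac d2.
\]
Consequently $E\ge2/n$ and $\sin^2\theta_1\le2nE^2$.

The function $s^2$ has a Lipschitz gradient, so Green's identity applies to it. It vanishes on $\{t\le t_1\}$, and on $\{t>t_1\}$
\[
\Delta(s^2)=\frac{d}{dt}\big(2(1-t^2)s\big)=2\sin^2\theta_1-8t_1s-6s^2\le2\sin^2\theta_1+8s.
\]
Jensen's inequality and \eqref{eq:cap} now give
\[
11nE^2\le11n\int s^2F\le\int s^2\Delta F=\int F\Delta(s^2)\le2\sin^2\theta_1+8E\le8nE^2.
\]
This is impossible, since $E>0$.
\end{proof}

The second lemma controls the pseudospectrum when a partially defined map is completed by a shift. It will reduce unbounded operators to bounded ones, and will also supply the extremal examples in Section~\ref{sec:32}.

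\begin{lemma}\label{lem:2}
Let $\hat A$ be a bounded operator on an orthogonal sum $\M\oplus\M'$, and let $G$ be the graph of $\hat A|_\M$. Suppose that $\hat A|_{\M'}=RV$, where $R\ge1$ and $V:\M'\to\M'$ is an isometry, and that $\hat A\M\perp V\M'$. If $\abs z\le R/2$ and $m_G(z)>0$, then
\[
m_{\hat A}(z)^{-2}\le4m_G(z)^{-2}+8(1+\abs z^2).
\]
\end{lemma}

\begin{proof}
Let $x=x_1+x_2$ with $x_1\in\M$ and $x_2\in\M'$, and put $\eta=\norm{(\hat A-z)x}$. Since $(\hat A-z)x_1\perp V\M'$,
\[
\eta\norm{x_2}\ge\abs{\inner{(\hat A-z)x}{Vx_2}}\ge(R-\abs z)\norm{x_2}^2,
\]
so $\norm{x_2}\le2\eta/R$. Projecting $(\hat A-z)x$ onto $(V\M')^\perp$ then gives $\norm{(\hat A-z)x_1}\le\eta+\abs z\norm{x_2}\le2\eta$. Therefore
\[
\norm{(x,\hat Ax)}^2=\norm{(x_1,\hat Ax_1)}^2+(1+R^2)\norm{x_2}^2\le\frac{4\eta^2}{(1+\abs z^2)m_G(z)^2}+8\eta^2.\qedhere
\]
\end{proof}

The third lemma says that, after a rotation, a non-algebraic operator has every matrix with a certain one-point spectrum as an approximate quotient.

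\begin{lemma}\label{lem:3}
Let $T$ be a non-algebraic operator with $\sap(T)\ne\Ch$. Some rotation $G$ of $T$ is the graph of a bounded map $A:\M\to\hilb$, and there is a finite $\lambda\in\sap(G)$ with the following property. For every $n\times n$ matrix $B$ with spectrum $\{\lambda\}$, where $n$ is arbitrary, and every $\eta>0$, there is a bounded linear map $X:\hilb\to\C^n$ such that
\begin{enumerate}[a)]
\item $\norm{XAx-BXx}\le\eta(\norm x+\norm{Xx})$ for all $x\in\M$;
\item each $c\in\C^n$ equals $Xx$ for some $x\in\M$ with $\norm x\le\eta\norm c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite $\alpha\notin\sap(T)$, in the resolvent set if that set is non-empty. Let $\varphi$ be a rotation taking $\alpha$ to $\infty$. Then $\M$ is the range of $T-\alpha$. The point $\lambda$ will be chosen below, independently of $B$ and $\eta$.

We may assume that $B$ is upper triangular. Suppose that $\mu_1,\dots,\mu_n$ lie within $\eta$ of $\lambda$ and have mutual distances at least $\rho\in(0,1]$. Let $B'$ be $B$ with its diagonal replaced by $D=\mathrm{diag}(\mu_j)$, so that $\norm{B'-B}\le\eta$. Back substitution gives a unit upper triangular $W$ with $B'=WDW^{-1}$ and entries $O(\rho^{1-n})$. Hence $\norm W\norm{W^{-1}}\le C\rho^{-C}$, with $C$ depending only on $B$.

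Given $u_1,\dots,u_n\in\hilb$, put $Yx=(\inner x{u_j})_j$. Let $\omega$ be the norm of $YA-DY$ on $\M$. Let $\tau\le\infty$ be the least constant such that every $c$ equals $Yx$ for some $x\in\M$ with $\norm x\le\tau\norm c$. It suffices to arrange that $\tau<\infty$ and
\begin{equation}\label{eq:goal}
\tau\omega\norm W\norm{W^{-1}}\le\eta^2.
\end{equation}
Indeed, $X=\eta^{-1}\tau\norm{W^{-1}}WY$ then satisfies b) and $\norm{XAx-B'Xx}\le\eta\norm x$, which gives a).

\emph{Case 1: the resolvent set of $T$ is empty.} Let $\lambda$ be a boundary point of $\sap(G)$. Choose distinct $\mu_j\notin\sap(G)$ near $\lambda$ such that the points $z_j=\varphi^{-1}(\mu_j)$ are finite. Each $T-z_j$ is bounded below and not onto, so there is $u_j\ne0$ with $T^*u_j=\bar z_ju_j$. By \eqref{eq:range}, $u_j$ is orthogonal to the range of $A-\mu_j$, so $\omega=0$. The $z_j$ are distinct and different from $\alpha$, so no non-trivial combination of the $u_j$ lies in $\ker(T^*-\bar\alpha)=\M^\perp$. Thus $Y\M=\C^n$ and $\tau<\infty$.

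\emph{Case 2: $\alpha$ is in the resolvent set.} Now $\M=\hilb$ and $A=a_0I+a_1(T-\alpha)^{-1}$ with $a_1\ne0$. An injective algebraic operator is invertible and has an algebraic inverse, so $A$ is not algebraic. We claim that there is $\lambda\in\partial\sigma(A)$ with the following property. For all $n$, $\eta$ and $L$, and all sufficiently small $\rho$, there are points $\mu_j$ as above and unit vectors $u_j$ with
\begin{equation}\label{eq:eig}
\norm{(A-\mu_j)^*u_j}\le\rho^L.
\end{equation}
If $\sigma(A)$ is infinite, then so is $\partial\sigma(A)$. Take $\lambda$ to be an accumulation point of $\partial\sigma(A)$, and take the $\mu_j$ in $\partial\sigma(A)$, so that $\bar\mu_j\in\sap(A^*)$. If $\sigma(A)$ is finite, then some $\lambda\in\sigma(A)$ is not a pole of the resolvent, because $A$ is not algebraic. Cauchy's estimates for the Laurent coefficients then show that $\max_{\abs{\mu-\lambda}=r}\norm{(A-\mu)^{-1}}$ grows faster than any power of $1/r$ as $r\to0$. Take $\mu_j$ to be a maximiser for $r=j\rho$. This proves the claim.

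Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials for the nodes $\bar\mu_j$. Their coefficients are $O(\rho^{1-n})$. Applying $\ell_j(A^*)$ to $Y^*c=\sum_kc_ku_k$ and using \eqref{eq:eig} gives
\[
\abs{c_j}\le C'\rho^{1-n}\big(\norm{Y^*c}+\rho^L\norm c\big),
\]
with $C'$ independent of $\rho$ and $c$. For $L\ge n$ and small $\rho$, it follows that $\norm c\le O(\rho^{1-n})\norm{Y^*c}$, that is, $\tau=O(\rho^{1-n})$. Also $\omega\le\sqrt n\,\rho^L$. So \eqref{eq:goal} holds if we take $L$ large and then $\rho$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The first inclusion in \eqref{eq:main} always holds, by \eqref{eq:lower}.

\textit{ii)}: The second inclusion follows by applying $P$ to Lemma~\ref{lem:1}. Next, $\nu_{N+1}(x)^2=\nu_N(x)^2+\nu_N(Tx)^2$. So $b_{\nu_{N+1}}(x,Tx)$ is a convex combination of $b_{\nu_N}(x,Tx)$ and, if $Tx\ne0$, $b_{\nu_N}(Tx,T^2x)$. Since $P(\DW_{\nu_N}(T))$ is convex, the SRGs decrease.

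\textit{i)}: If $\sigma_\delta(T)=\Ch$, take $S=I$. Otherwise $\delta<1$, and since $m_T$ is continuous and has a zero, there is $\alpha$ with $m_T(\alpha)=\delta/2$. Rotate $\alpha$ to $\infty$. This gives the graph $G$ of a map $A:\M\to\hilb$ with $\norm A\le2/\delta$.

Let $\M'=\M^\perp\oplus\M^\perp\oplus\cdots$, and let $V$ be the forward shift on $\M'$. Regard $\hilb$ as the subspace of $\M\oplus\M'$ formed by $\M$ and the first copy of $\M^\perp$. Define $\hat A$ to be $A$ on $\M$ and $RV$ on $\M'$, where $R=4/\delta$. Since $\hilb\perp V\M'$, Lemma~\ref{lem:2} applies, and $\norm{\hat A}\le R$.

If $m_G(z)>\delta$, then $\chi(z,\infty)>\delta/2$ by \eqref{eq:lip}. Hence $1+\abs z^2<4/\delta^2$ and $\abs z<R/2$, and Lemma~\ref{lem:2} gives $m_{\hat A}(z)^{-2}<36/\delta^2$. This shows that
\[
\sigma_{\delta/6}(\hat A)\subseteq\sigma_\delta(G).
\]
Apply Lemma~\ref{lem:1} to $\hat A$ with $N=\lfloor900/\delta^2\rfloor$, and restrict the resulting norm to $\hilb$. Write this restriction as $\nu(x)=\norm{Sx}$. Since $G$ is contained in the graph of $\hat A$, we have $\DW_\nu(G)\subseteq\co\Pi(\sigma_\delta(G))$. Rotating back yields
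\begin{equation}\label{eq:strong}
\DW(STS^{-1})\subseteq\co\Pi(\sigma_\delta(T)),\qquad\norm S\norm{S^{-1}}\le(1+R^2)^{N/2}\le(5/\delta)^{900/\delta^2}.
\end{equation}
Applying $P$ proves \eqref{eq:main}, and letting $\delta\to0$ proves attainability.

\textit{iii)}$\,\Rightarrow\,$\textit{iv)}: Attainable sets are hyperbolically convex and contain $\sap(T)$, since both properties pass to limits. Conversely, let $K$ be a closed set with these properties. If $\sap(T)=\Ch$ then $K=\cl\SRG(T)$. Otherwise take $G$, $A$ and $\lambda$ from Lemma~\ref{lem:3}, and let $Q$ and $\varphi$ describe the rotation used there. With $P'=PQ^{-1}$ and $\nu(x)=\norm{Sx}$ we have $f(\SRG(STS^{-1}))=P'(\DW_\nu(G))$. So it suffices, given $\varepsilon>0$, to find $\nu$ such that $P'(\DW_\nu(G))$ is within Hausdorff distance $3\varepsilon$ of $f(K)$.

We first approximate $f(K)$ using a matrix. Let $K_0$ be the part of $K$ in the closed upper or lower half of $\Ch$, chosen to contain $\varphi^{-1}(\lambda)$. It is homeomorphic to $f(K)$, hence connected, and $P'(\Pi(\varphi(K_0)))=f(K)$. There is a compact connected set $\Lambda\subseteq\C$ containing $\lambda$ such that $\Pi(\Lambda)$ is within Hausdorff distance $\varepsilon$ of $\Pi(\varphi(K_0))$. To construct it, delete $\infty$ from a small connected open neighbourhood of $\varphi(K_0)$, and join $\lambda$ by paths in what remains to the points of a fine finite net.

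Let $Z$ be a diagonal operator on $\ell^2$ whose entries are dense in $\Lambda$. Then $\DW(Z)\subseteq\co\Pi(\Lambda)$. By Herrero's theorem there is $Z'$, with $Z'-\lambda$ nilpotent, such that $\abs{b(x,Z'x)-b(x,Zx)}<\varepsilon/2$ for all $x\neq0$. Choose finitely many eigenvectors of $Z$ whose eigenvalues are mapped by $\Pi$ to an $\varepsilon/2$-net of $\Pi(\Lambda)$. They generate a finite dimensional invariant subspace of $Z'$. The restriction of $Z'$ to this subspace is, in an orthonormal basis, a matrix $B$ with spectrum $\{\lambda\}$. As $f(K)$ is convex, $P'(\DW(B))$ is within Hausdorff distance $2\varepsilon$ of $f(K)$.

We now transfer $B$ to $T$. Since $\eta$ is arbitrary in Lemma~\ref{lem:3}, its conclusion is unaffected by an equivalent renorming of $\hilb$. By \textit{i)}, we may therefore assume that $P'(\DW(G))$ lies in the $\varepsilon$-neighbourhood of $f(K)$. Take $X$ from Lemma~\ref{lem:3}, and put
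\[
Jx=(x,Xx)\in\hilb\oplus\C^n,\qquad\nu(x)=\norm{Jx}.
\]
For $0\ne x\in\M$ we have $b_\nu(x,Ax)=b(Jx,JAx)$, and a) gives
\[
\norm{JAx-(A\oplus B)Jx}\le2\eta\norm{Jx}.
\]
So every point of $\DW_\nu(G)$ is within $O(\eta)$ of $\co(\DW(G)\cup\DW(B))$. In the other direction, given a unit vector $c\in\C^n$, choose $x$ as in b). Then $(Jx,JAx)$ is within $O(\eta)$ of $((0,c),(0,Bc))$. So every point of $\DW(B)$ is within $O(\eta)$ of $\DW_\nu(G)$. The implied constants depend only on $\norm A$ and $\norm B$, and a small enough $\eta$ gives the required norm.

\textit{iv)}$\,\Rightarrow\,$\textit{iii)}: Suppose that $T$ is bounded and $p(T)=0$ for a polynomial $p\ne0$. Choose $\alpha\in\R$ with $p(\alpha)\ne0$, and let $K=\hull(\sap(T)\cup\{\alpha\})$, a compact subset of $\C$. Suppose that operators $T_k$ similar to $T$ satisfy $\cl\SRG(T_k)\to K$. Then $\norm{T_k}$ is bounded and the minimum gain of $T_k-\alpha$ tends to zero. But $p(T_k)=0$, so $(T_k-\alpha)^{-1}$ is a fixed polynomial in $T_k$ and is uniformly bounded. Hence $K$ is not attainable.
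\end{proof}

\begin{remark}
The inclusion \eqref{eq:strong} concerns the whole shell. The same $S$ therefore works for all the rotated SRGs of \cite{ZYRQ} at once. For bounded $T$ and small $\delta$, applying the map $v\mapsto(v_1+iv_2)/(1-v_3)$ shows that the numerical range of $STS^{-1}$ lies in $\co\sigma_\delta(T)$. This recovers the theorems of Hildebrandt and Williams.
\end{remark}

\subsection{The condition number}\label{sec:32}

Norm estimates for $STS^{-1}$ transfer to $T$ at the cost of the factor $\norm S\norm{S^{-1}}$. We therefore define
\[
\kappa_\delta(T)=\inf\{\norm S\norm{S^{-1}}:S\text{ is invertible and satisfies \eqref{eq:main}}\}.
\]
The next theorem shows that there are three different regimes. The first covers contractive matrices of all sizes, since \eqref{eq:real} is automatic in finite dimensions.

\begin{theorem}\label{thm:2}
Let $0<\delta\le1/20$.
\begin{enumerate}[i)]
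\item Over all contractions satisfying \eqref{eq:real},
\[
\frac1{16\delta}\le\sup\kappa_\delta(T)\le\frac{12}\delta.
\]
\item Over all contractions,
\[
2^{1/(410\delta^2)}\le\sup\kappa_\delta(T)\le2^{13/\delta^2}.
\]
\item Over all closed densely defined operators,
\[
(1/\delta)^{1/(200\delta^2)}\le\sup\kappa_\delta(T)\le(1/\delta)^{1800/\delta^2}.
\]
\end{enumerate}
The lower bound in i) holds already for matrices, and those in ii) and iii) hold already for bounded weighted shifts.
\end{theorem}

\begin{remark}\label{rem:rate}
For a contraction, $S_N$ has condition number at most $2^{N/2}$. So if $S_N$ satisfies \eqref{eq:main} for all contractions with some $\delta\le1/20$, then $205N\delta^2\ge1$. The same holds for any other choice of similarities with condition number at most $2^{N/2}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The upper bound in \textit{ii)} follows from Lemma~\ref{lem:1} with $N=\lfloor25/\delta^2\rfloor$, and that in \textit{iii)} from \eqref{eq:strong}.

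\emph{The upper bound in i).} We use the standard combination of Cauchy's formula and Paulsen's theorem, together with a length estimate of the kind known for hyperbolically convex sets \cite{BF}. Let $K=\hull(\sigma_\delta(T))$ and $K'=\hull(\sigma_{\delta/2}(T))$. By \eqref{eq:real}, $\sigma(T)\subseteq K'$. For $\abs z\ge2$ we have
\[
m_T(z)\ge\frac{\abs z-1}{\sqrt{2(1+\abs z^2)}}\ge\frac1{\sqrt{10}},
\]
so $K$ lies in the interior of $B_0=\{\abs z\le2\}$. By \eqref{eq:lip}, $\sigma_\delta(T)$ contains the Euclidean $\delta/2$-neighbourhood of $\sigma_{\delta/2}(T)$. Hence, by \eqref{eq:ann}, $K'$ lies in the interior of $K$.

By \eqref{eq:ann} again, each point of $B_0\setminus\operatorname{int}K$ is strictly separated from $K'$ by a circle centred on $\R$. Compactness now gives closed disks $B_1,\dots,B_k$ and open disks $D_1,\dots,D_l$, all centred on $\R$, such that
\[
\Omega=(B_0\cap\dots\cap B_k)\setminus(D_1\cup\dots\cup D_l)
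\]
satisfies $K'\subseteq\operatorname{int}\Omega$ and $\Omega\subseteq K$. Slightly shrinking $B_1,\dots,B_k$ and enlarging the $D_j$, we may assume that no two of the circles coincide or are tangent.

The part of $\partial\Omega$ on the boundary of the convex set $\bigcap B_j$ has length at most $4\pi$. To bound the rest, traverse the upper half of $\partial\bigcup D_j$ from left to right. Let $\beta\in[-\pi/2,\pi/2]$ be the inclination of the tangent at $z$, and put
\[
\psi=\real z+\imag z\,\tan(\beta/2).
\]
On an arc of radius $r$ with arc length parameter $\ell$, we have $\imag z=r\cos\beta$ and $d\beta/d\ell=-1/r$. Hence $d\psi/d\ell=1/(1+\cos\beta)\ge1/2$. At a corner $\beta$ jumps upwards, and on the real axis $\psi=\real z$. So $\psi$ increases throughout. Since $\abs\psi\le3$ in $B_0$, the portion of the curve in $B_0$ has length at most $12$. By symmetry, $\partial\Omega$ has length at most $24+4\pi$.

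On $\partial\Omega$ the resolvent exists and has norm at most $1/m_T(z)\le2/\delta$. For a matrix $\Phi$ of rational functions with poles off $K$, Cauchy's formula on $\partial\Omega$ gives
\[
\norm{\Phi(T)}\le\frac{24+4\pi}{2\pi}\cdot\frac2\delta\max_K\norm\Phi\le\frac{12}\delta\max_K\norm\Phi.
\]
Take $S$ from Paulsen's theorem, and apply its conclusion to $z-\alpha$ for $\alpha\in\R$ and to $1/(z-\alpha)$ for $\alpha\in\R\setminus K$. This shows that $\SRG(STS^{-1})$ lies in every annulus in \eqref{eq:ann} with $s=K$, and hence in $K$.

\emph{The lower bound in i).} Let $n$ be the largest integer with $2^{-n-2}\ge\delta$, and let $T$ be the nilpotent Jordan block of size $n$. For $\abs z\ge1/2$,
\[
\sqrt{1+\abs z^2}\,\norm{(T-z)^{-1}}\le\sqrt5\sum_{k=0}^{n-1}\abs z^{-k}<\sqrt5\,2^n,
\]
so $m_T(z)\ge2^{-n}/\sqrt{10}>\delta$. Thus \eqref{eq:main} forces $\norm{STS^{-1}}\le1/2$. Since $\norm{T^{n-1}}=1$, we get $\kappa_\delta(T)\ge2^{n-1}>1/(16\delta)$.

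\emph{The lower bounds in ii) and iii).} Take integers $1\le p\le n$ and a number $1\le R\le2\sqrt n$. On $\ell^2$, with basis $e_0,e_1,\dots$, define
\[
Te_k=\sqrt{\frac{k+1}{n-k}}\;e_{k+1}\quad(k<p),\qquad Te_k=Re_{k+1}\quad(k\ge p).
\]
Let $\M$ be the span of $e_0,\dots,e_{p-1}$, and let $G$ be the graph of $T|_\M$. Write $x\in\M$ as $\sum_{k<p}\sqrt{n-k}\,c_ke_k$, and set $c_k=0$ for all other $k$. Then $\norm{(x,Tx)}^2=(n+1)\sum\abs{c_k}^2$, and expanding the squares shows that
\begin{align*}
\norm{(T-z)x}^2&=\sum_{k=0}^n\big\lvert\sqrt k\,c_{k-1}-z\sqrt{n-k}\,c_k\big\rvert^2\\
&=\sum_{k=0}^n\big\lvert\sqrt k\,c_k-\bar z\sqrt{n-k}\,c_{k-1}\big\rvert^2+(1+\abs z^2)\sum_k\abs{c_k}^2.
\end{align*}
Hence $m_G^{-2}\le n+1$. By Lemma~\ref{lem:2}, $m_T(z)^{-2}\le12(n+1)$ for $\abs z\le R/2$.

Suppose that $12(n+1)\delta^2<1$. Then $\hull(\sigma_\delta(T))$ misses the disk $\{\abs z\le R/2\}$, so \eqref{eq:main} forces the minimum gain of $STS^{-1}$ to be at least $R/2$. In particular $\norm{ST^pe_0}\ge(R/2)^p\norm{Se_0}$. Since $\norm{T^pe_0}^2=1/\binom np$,
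\[
\kappa_\delta(T)\ge(R/2)^p\binom np^{1/2}.
\]

For \textit{ii)}, take $p=\lfloor1/(205\delta^2)\rfloor\ge1/(410\delta^2)$, $n=16p$ and $R=1$. Then $T$ is a contraction, $12(n+1)\delta^2\le204p\delta^2<1$, and $\binom np\ge16^p$. So $\kappa_\delta(T)\ge2^p$.

For \textit{iii)}, take $p=n=\lfloor1/(25\delta^2)\rfloor$ and $R=2\sqrt n$. Then $12(n+1)\delta^2\le24n\delta^2<1$ and $\kappa_\delta(T)\ge n^{n/2}$. The bound follows because $n\ge1/(50\delta^2)\ge\delta^{-1/2}$.
\end{proof}

\subsection{Real Hilbert spaces}\label{sec:33}

In applications the space is often real, and the similarity should then be real too. This can be arranged without increasing the condition number. We write $T_\C$ for the complexification of $T$.

\begin{theorem}\label{thm:3}
Let $T$ be a closed densely defined operator in a non-zero real Hilbert space $\hilb$, let $\delta>0$, and let $\kappa>\kappa_\delta(T_\C)$. There is an invertible $S$ on $\hilb$ with $\norm S\norm{S^{-1}}\le\kappa$ and
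\[
\cl\SRG(STS^{-1})\subseteq\hull(\sigma_\delta(T_\C)).
\]
If $\dim\hilb\ne2$, then also $\cl\SRG(STS^{-1})\supseteq\hull(\sap(T_\C))$.
\end{theorem}

\begin{proof}
Choose a similarity that satisfies \eqref{eq:main} for $T_\C$ and has condition number at most $\kappa$, and let $\nu$ be the associated norm. Its restriction to $\hilb$ comes from the real inner product $\real\inner\cdot\cdot_\nu$. So it equals $\norm{Sx}$ for a real invertible $S$ with condition number at most $\kappa$. The SRG involves only norms and real parts of inner products, and the first inclusion follows.

For the second we argue as in \cite[Theorem 2]{Pat}. Put $T'=STS^{-1}$. When $(x,y)$ in the graph of $T'_\C$ is split into real and imaginary parts, each of $\norm x^2$, $\norm y^2$ and $\real\inner yx$ is the sum of its values on the two parts. Hence $f(\SRG(T'_\C))\subseteq\co f(\SRG(T'))$. By Brickman's theorem \cite{Bri}, a pair of real quadratic forms maps the unit sphere of $\R^3$ onto a convex set. Applied to the three dimensional subspaces of the graph of $T'$, this shows that $f(\SRG(T'))$ is convex if $\dim\hilb\ge3$. In dimension one it is a point. So $\SRG(T')=\SRG(T'_\C)$, and \eqref{eq:lower} completes the proof.
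\end{proof}

\section{Conclusions}

For every closed densely defined operator, the hyperbolic convex hull of the approximate point spectrum is a limit of SRGs of similar operators, and for bounded operators an explicit nested sequence converges to it at the optimal order. All larger closed hyperbolically convex sets are also such limits exactly when the operator is not algebraic. The worst-case cost of the similarity has been determined up to a constant factor for contractions satisfying \eqref{eq:real}, and up to a constant in the exponent for general contractions and for closed operators.

\end{document}
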